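\documentclass[11pt]{scrartcl}
\setkomafont{disposition}{\normalfont\bfseries}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Rev}{\operatorname{Rev}}
\newcommand{\GFOR}{\operatorname{GFOR}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\rd}[1]{\lfloor #1 \rfloor_G}

\begin{document}

\title{The Exact Performance of Finite Menus under Budget Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent\textbf{Abstract\ }
A seller offers one object to one buyer whose valuation and budget are private and possibly correlated. Participation and budget constraints hold ex post. Carbajal and Mu'alem showed that if valuation and budget lie in $[L,H]$, where $0<L<H<\infty$, then $(1+\lfloor\log_{1+\epsilon}(H/L)\rfloor)^2$ lotteries secure a $1-\epsilon$ fraction of the optimal revenue. For the same family of buyers, we determine \emph{exactly} the fraction that $m$ lotteries guarantee, for every $m$, $L$ and $H$. In particular, the smallest sufficient menu size is asymptotic to $\Lambda/(2\epsilon)$ as $\epsilon\to0$, where $\Lambda\le\ln(H/L)$ solves $\Lambda e^{\Lambda+1}=H/L-1$. The worst case is attained by a buyer with a publicly known valuation. The formula extends to valuations that are unbounded above, provided budgets are bounded. For explicitly given distributions with finite support, we also compute the best menu of any prescribed size, and an optimal mechanism, in polynomial time.
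\end{abstract}

\section{Introduction}

We consider the sale of a single object to a buyer who privately knows both what the object is worth to her and how much she can pay. Our question is how much of the optimal revenue the seller can be sure to keep if he lists only $m$ lotteries.

Without a budget, a posted price is optimal \cite{Myerson}. With a private budget, the optimal menu may be infinite \cite{CG,CM}. Carbajal and Mu'alem \cite{CM} measure the resulting loss from finite menus by the \emph{guaranteed fraction of optimal revenue} (GFOR), imposing participation and budget constraints ex post. Let $\cS_m$ be the class of mechanisms with at most $m$ nontrivial lotteries. Let $\sB_b$ be the family of all distributions of valuation and budget on $[L,H]^2$, where $0<L<H<\infty$. Their main positive result \cite[Proposition 2]{CM} is that
\begin{equation}\label{Eq:CM}
\GFOR(\cS_m;\sB_b)\ \ge\ 1-\epsilon
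\qquad\text{for}\qquad
m=\big(1+\lfloor\log_{1+\epsilon}(H/L)\rfloor\big)^2 .
\end{equation}
They note the absence of a matching lower bound, and ask whether good menus can be computed in polynomial time.

Our main result, Theorem~\ref{T:main}, replaces \eqref{Eq:CM} with an identity. For every $m\ge1$,
\begin{equation}\label{Eq:square}
\GFOR(\cS_m;\sB_b)\ =\ \min_{a\ge1}\ \frac{H-L+L\,Y_m(a)}{a\,(H-L)+L\,Y_m(a)} .
\end{equation}
Here $Y_m$ is an explicit elementary function, given in \eqref{Eq:Y}. For instance,
\[
Y_1(a)=e^{a-1}\qquad\text{and}\qquad Y_2(a)=e^{2a-1}+(2-a)e^{a-1}-e^a .
\]
To see what \eqref{Eq:square} implies for menu size, define $\Lambda>0$ by
\begin{equation}\label{Eq:Lambda}
\Lambda\,e^{\Lambda+1}\ =\ H/L-1 ,
\end{equation}
so that $\Lambda\le\ln(H/L)$. For $0<\epsilon<1$, the least menu size $m(\epsilon)$ that guarantees the fraction $1-\epsilon$ on $\sB_b$ satisfies
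\begin{equation}\label{Eq:size}
(1-\epsilon)\,\frac{\Lambda}{2\epsilon}\ \le\ m(\epsilon)\ \le\ \Big\lceil\frac{\Lambda}{2\epsilon}+\frac32\Big\rceil .
\end{equation}
Thus the dependence on $1/\epsilon$ is linear rather than quadratic, and its leading constant is $\Lambda/2$.

Section~\ref{S:setting} describes the model. It ends by showing that, on a finite type space, the seller may restrict attention to menus described by an increasing list of prices and valuation thresholds (Proposition~\ref{P:schedules}).

Section~\ref{S:gaps} proves the identity, in a more general form that allows unbounded valuations when budgets are bounded, and vice versa. The guarantee is obtained in Section~\ref{SS:good}. The proof of \eqref{Eq:CM} rounds types to a two-dimensional grid. We instead round prices to a random one-dimensional grid and then adjust the winning probabilities to restore incentives. The key point is that, for a suitable grid, this adjustment costs nothing on average. Section~\ref{SS:bad} constructs a buyer against whom no menu does better, and Section~\ref{SS:size} derives \eqref{Eq:size}.

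Two complements follow. Section~\ref{SS:low} shows that, with two extra lotteries, the guarantee survives when the lower bound $L$ is imposed on budgets only. Section~\ref{SS:comp} computes the best $m$-lottery menu for a distribution with $n$ types in $O(mn^3)$ arithmetic operations. This answers the computational question of \cite{CM} for one buyer, one object and explicitly listed types.

\subsection*{Related Work}

The model is that of \cite{CM}, and \eqref{Eq:CM} is the best earlier guarantee for $\sB_b$ that we know of. The same paper shows that no fixed menu size guarantees a positive fraction over all distributions on the unit square. For a public budget, Chawla, Malec and Malekian \cite{CMM} prove that two lotteries are optimal under ex-post constraints. Che and Gale \cite{CG} use convex nonlinear pricing to solve a private-budget problem with interim constraints. Proposition~\ref{P:schedules} is a discrete, ex-post counterpart of that reduction. When the buyer cannot overstate her budget, Devanur and Weinberg \cite{DW} show that the optimal menu can be exponentially large in the number of budgets.

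GFOR and menu size come from Hart and Nisan \cite{HN17,HN19}. Bounds on the menu size needed for approximation are known for independent goods \cite{BGN} and for the FedEx problem \cite{SSW}. In a different model, with a stock of a good and many budgeted buyers, Jin and Li \cite{JL} study the cost of a short price list. For their auxiliary pricing problem they find the worst-case revenue ratio with one or two prices, and place it between $1+1/(2m-1)$ and $1+1/(2m-2)$ with $m\ge3$ prices.

Our proof leads to the problem of rounding a random variable down to $m$ levels while keeping as much of its mean as possible. For $m=1$ this is the familiar comparison between a single price and perfect price discrimination. In that case our random grid and our hard distribution reduce to the standard logarithmically distributed price and the equal-revenue distribution; see \cite{EM} and, for refined bounds, \cite{EGH}. Shifting a geometric grid at random is a standard device in approximation algorithms. We modify it so that it is exactly optimal on a bounded interval.

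\section{Setting}\label{S:setting}

The seller has one object and no cost. The buyer's type $(v,w)\in\R_+^2$ consists of her valuation and her budget. It is the realization of a random vector $(V,W)$ whose distribution the seller knows. As in \cite{CM}, we call $(V,W)$ a \emph{buyer}.

\subsection{Buyer's Behavior}

A \emph{lottery} $(q,p)$ delivers the object with probability $q$ for an expected payment $p\ge0$. Money changes hands only upon delivery, when the buyer pays the \emph{price} $t=p/q$. Type $(v,w)$ can \emph{afford} the lottery if $p\le wq$. She maximizes $vq-p$ over the lotteries she can afford, which always include $(0,0)$.

\subsection{Seller's Problem}

A \emph{mechanism} $\mu=(x,s)$ is a Borel map from $\R_+^2$ to $[0,1]\times\R_+$. The class $\cM$ consists of the mechanisms such that, for all types $\theta=(v,w)$ and $\theta'$,
\begin{align}
s(\theta)&\le w\,x(\theta),\tag{BF}\label{Eq:BF}\\
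s(\theta)&\le v\,x(\theta),\tag{IR}\label{Eq:IR}\\
v\,x(\theta)-s(\theta)&\ge v\,x(\theta')-s(\theta')\quad\text{whenever } s(\theta')\le w\,x(\theta').\tag{IC}\label{Eq:IC}
\end{align}
The subclass $\cS_m$ consists of those whose image has at most $m$ points other than $(0,0)$. We write $R(\mu;V,W)=\E[s(V,W)]$. Its suprema over $\cM$ and over $\cS_m$ are denoted by $\Rev(V,W)$ and $\Rev(V,W|\cS_m)$.

\subsection{Measuring the Revenue Gaps}

For a family $\sB$ of buyers with positive and finite optimal revenue,
\[
\GFOR(\cS_m;\sB)\ :=\ \inf_{(V,W)\in\sB}\ \frac{\Rev(V,W|\cS_m)}{\Rev(V,W)} .
\]
Throughout, $0<L\le K\le H\le\infty$, with $K<\infty$ and $L<H$. Let $\sB(L,K,H)$ be the family of all buyers for whom, almost surely,
\[
L\ \le\ \min(V,W)\ \le\ K\qquad\text{and}\qquad V\le H .
\]
For finite $H$, the family $\sB_b$ of all buyers on $[L,H]^2$ is contained in $\sB(L,H,H)$.

\subsection{Price Schedules}

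\begin{definition}
A \emph{schedule} with $k$ steps is a list $\ell=(t_j,r_j)_{j=1}^k$ of real prices $0<t_1<\dots<t_k$ and real thresholds $t_1=r_1\le r_2\le\dots\le r_k$, with $r_j\ge t_j$ for all $j$. Setting $t_0=0$, its lotteries $(q_j,p_j)_{j=0}^k$ are defined by $q_k=1$, $p_j=q_jt_j$ and
\begin{equation}\label{Eq:indiff}
q_{j-1}(r_j-t_{j-1})\ =\ q_j(r_j-t_j),\qquad j=1,\dots,k .
\end{equation}
\end{definition}

In words, valuation $r_j$ is indifferent between lotteries $j-1$ and $j$. We have $0=q_0\le\dots\le q_k=1$ and
\begin{equation}\label{Eq:slope}
p_j-p_{j-1}\ =\ r_j(q_j-q_{j-1})\ \ge\ 0 .
\end{equation}
For $t\in(t_{j-1},t_j]$ we write $r(t)=r_j$. This function is nondecreasing, and $r(t)\ge t$.

Type $(v,w)$ \emph{reaches} step $j$ if $v\ge r_j$ and $w\ge t_j$. She then reaches all earlier steps too. Let $\pi_\ell(v,w)=p_j$, where $j$ is the last step she reaches, with $j=0$ if she reaches none. Define
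\begin{equation}\label{Eq:Pi}
\Pi(\ell;V,W)\ :=\ \E[\pi_\ell(V,W)]\ =\ \sum_{j=1}^k(p_j-p_{j-1})\,\Prob\{V\ge r_j,\ W\ge t_j\}.
\end{equation}

\begin{proposition}\label{P:schedules}
\emph{(i)} For every schedule $\ell$ with $k$ steps, some mechanism in $\cS_k$ collects at least $\pi_\ell(v,w)$ from every type $(v,w)$.

\emph{(ii)} Let $(V,W)$ have finite support, and let $\mu\in\cM$ raise positive revenue. Then there is a schedule $\ell$ with $q_1>0$ and $\Pi(\ell;V,W)\ge R(\mu;V,W)$. Its prices are the positive prices paid under $\mu$ by types in the support, and $r_2,\dots,r_k$ are valuations of types in the support.
\end{proposition}

\begin{proof}
(i) Give each type her favorite affordable lottery among $(q_j,p_j)_{j=0}^k$, breaking ties toward the highest index. This mechanism is in $\cS_k$. A type who reaches step $j$ can afford lottery $j$, and by \eqref{Eq:slope} she weakly prefers it to all earlier ones. So she pays at least $p_j$.

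(ii) Consider only types in the support. Let $t_1<\dots<t_k$ be the positive prices they pay. Put $r_1=t_1$ and, for $j\ge2$, let $r_j$ be the least valuation of a type whose price is at least $t_j$. By \eqref{Eq:IR} this is a schedule. By \eqref{Eq:IR} and \eqref{Eq:BF}, a type $\theta$ whose price is $t_i$ reaches step $i$. It is therefore enough to show that $x(\theta)\le q_i$, since this gives both $s(\theta)\le p_i\le\pi_\ell(\theta)$ and $q_1>0$.

We use downward induction on $i$. The case $i=k$ is clear. For $i<k$, take a type $\theta'$ with valuation $r=r_{i+1}$ whose price is $t_j$ for some $j>i$. Then $r_{i+1}=\dots=r_j=r$, and $\theta'$ can afford the lottery of $\theta$. By \eqref{Eq:IC}, the induction hypothesis and \eqref{Eq:indiff},
\[
x(\theta)(r-t_i)\ \le\ x(\theta')(r-t_j)\ \le\ q_j(r-t_j)\ =\ q_i(r-t_i).
\]
Since $r>t_i$, the claim follows.
\end{proof}

The next lemma lets us work with finite supports.

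\begin{lemma}\label{L:finite}
Let $T\subseteq\R_+^2$ be a Borel set on which $\min(v,w)\le K$. Suppose that for every finitely supported buyer on $T$, and every $\mu\in\cM$ with positive revenue $R$ from her, some schedule with at most $m$ steps and prices at most $K$ has $\Pi\ge\alpha R$. Then $\Rev(V,W|\cS_m)\ge\alpha\Rev(V,W)$ for every buyer on $T$.
\end{lemma}

\begin{proof}
Fix $(V,W)$ and $\mu\in\cM$ with $R(\mu;V,W)>0$. Let $(V_n,W_n)$ have the empirical distribution of $n$ independent samples from $(V,W)$. By the strong law of large numbers and the Glivenko--Cantelli theorem in the plane, almost surely $R(\mu;V_n,W_n)\to R(\mu;V,W)$ and
\[
\eta_n:=\sup_{r,t}\big|\Prob\{V_n\ge r,W_n\ge t\}-\Prob\{V\ge r,W\ge t\}\big|\ \to\ 0 .
\]
For a schedule with prices at most $K$, the coefficients in \eqref{Eq:Pi} are nonnegative and sum to at most $K$. Proposition~\ref{P:schedules}(i) thus gives $\Rev(V,W|\cS_m)\ge\alpha R(\mu;V_n,W_n)-K\eta_n$. Let $n\to\infty$ and take the supremum over $\mu$.
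\end{proof}

\section{Revenue Gaps}\label{S:gaps}

For $a\ge1$, let $y=y_a$ be the function that vanishes on $(-\infty,0)$, equals $1$ on $[0,1/a]$, is continuous on $[0,\infty)$, and satisfies
\begin{equation}\label{Eq:y}
y(u)\ =\ a\int_{u-1}^u y(\sigma)\,d\sigma\qquad\text{for all }u\ge1/a .
\end{equation}
Put $Y_m(a)=y_a(m)$. To write this in closed form, let $h=h_a$ vanish on $(-\infty,0)$ and set
\[
h(u)\ =\ \sum_{i=0}^{\lfloor u\rfloor}\frac{\big(a(i-u)\big)^i}{i!}\,e^{a(u-i)}\qquad\text{for }u\ge0 ,
\]
so that $h(0)=1$. This sum is familiar from Erlang's formula for queues with constant service times. The following facts are proved in Appendix~\ref{A:delay}.

\begin{lemma}\label{L:delay}
The function $y_a$ exists and is unique. Moreover:

\emph{(i)} If $a>1$, then $y$ on $[1/a,\infty)$ and $h$ on $[0,\infty)$ are strictly increasing and locally Lipschitz. In the interior of these intervals, both solve $f'(u)=a\big(f(u)-f(u-1)\big)$ for $u\ne1$.

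\emph{(ii)} $Y_m$ is continuous, $Y_m(1)=1$, and
\begin{equation}\label{Eq:Y}
Y_m(a)\ =\ 1+\sum_{j=1}^m\big[h_a(j-1/a)-h_a(j-1)\big].
\end{equation}

\emph{(iii)} $Y_m(a)\ge e^{m(a-1)}$. If $a=\delta/(1-e^{-\delta})$ with $\delta>0$, then $e^{(m-1)\delta}\le Y_m(a)\le e^{m\delta}$.
\end{lemma}

Now let
\[
\gamma=\frac{1/H}{1/L-1/H}\qquad\text{and}\qquad\rho=\frac{1/L-1/H}{1/K-1/H},
\]
where $1/\infty=0$, and $\rho=\infty$ if $K=H$. Define
\[
\Gamma_m\ =\ \Gamma_m(L,K,H)\ :=\ \min\Big\{\frac{1+\gamma\,Y_m(a)}{a+\gamma\,Y_m(a)}\ \colon\ a\ge1,\ Y_m(a)\le\rho\Big\}.
\]
The minimum exists. If $\rho<\infty$, the admissible set is nonempty and compact. If $\rho=\infty$, then $\gamma>0$, and the ratio, which never exceeds $1$, tends to $1$ as $a\to\infty$.

\begin{theorem}\label{T:main}
Let $0<L\le K\le H\le\infty$, with $K<\infty$ and $L<H$. For every $m\ge1$,
\[
\GFOR\big(\cS_m;\sB(L,K,H)\big)\ =\ \Gamma_m(L,K,H).
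\]
If $H<\infty$, the infimum is attained by a buyer with $V\equiv H$ and $W\in[L,K]$. In particular, for $H<\infty$ we have $\GFOR(\cS_m;\sB_b)=\Gamma_m(L,H,H)$, which is \eqref{Eq:square}.
\end{theorem}

The next two subsections prove the two inequalities. Both use the following coordinates. Choose the unit of money so that $1/L-1/H=1$. This affects neither revenue ratios nor $\Gamma_m$, and it makes $\gamma=1/H$. Define
\[
\psi(t)=\frac{t}{1-\gamma t}\quad\text{for }0<t<H,\qquad \psi(H)=\infty .
\]
Then $\psi$ is an increasing bijection from $(0,H)$ to $(0,\infty)$, with $\psi(L)=1$ and $\psi(K)=\rho$. A lottery $(q,p)$ with price $t\in(0,H)$ has \emph{level} $z=\psi(t)$ and \emph{weight} $b=q(1-\gamma t)$. For every valuation $0<v\le H$,
\begin{equation}\label{Eq:coord}
p=bz,\qquad q=b(1+\gamma z),\qquad vq-p=v\,b\,\Big(1-\frac{z}{\psi(v)}\Big).
\end{equation}
Finally, for a finite set $G\subset(0,\infty)$, let $\rd z$ be the largest element of $G\cup\{0\}$ that does not exceed $z$.

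\subsection{Good Approximations with Simple Mechanisms}\label{SS:good}

\begin{proposition}\label{P:good}
Every buyer in $\sB(L,K,H)$ satisfies $\Rev(V,W|\cS_m)\ge\Gamma_m\Rev(V,W)$.
\end{proposition}

The proof rests on a rounding lemma that makes no reference to the distribution of types.

\begin{lemma}\label{L:round}
Let $\ell$ be a schedule with prices in $[L,K]$, thresholds at most $H$, and $q_1>0$. There is a random schedule $\hat\ell$, with at most $m$ steps and prices in $[L,K]$, such that
\[
\E\big[\pi_{\hat\ell}(v,w)\big]\ \ge\ \Gamma_m\,\pi_\ell(v,w)\qquad\text{for every type }(v,w).
\]
\end{lemma}

\begin{proof}
If $\ell$ has one step, take $\hat\ell=\ell$. Suppose it has $k\ge2$ steps. Since $q_1>0$, Equation~\eqref{Eq:indiff} gives $t_j<r_j\le H$ for all $j\ge2$. Let $z_j$ and $b_j$ be the level and weight of lottery $j$, and put $\bar z=z_k$. Then $\bar z$ is finite and $1<\bar z\le\rho$.

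\smallskip\noindent\emph{Step 1: the original weights.}
For $z\in(z_1,\bar z]$ define
\[
\xi(z)=\frac1{\psi\big(r(\psi^{-1}(z))\big)}\qquad\text{and}\qquad c(z)=\frac{\xi(z)}{1-z\,\xi(z)} .
\]
On $(z_{j-1},z_j]$ the function $\xi$ is a constant $\xi_j$ with $0\le\xi_j<1/z_j$. Hence $c$ is nonnegative and bounded. By \eqref{Eq:indiff} and \eqref{Eq:coord},
\[
\frac{b_j}{b_{j-1}}\ =\ \frac{1-\xi_jz_{j-1}}{1-\xi_jz_j}\ =\ \exp\int_{z_{j-1}}^{z_j}c(z)\,dz .
\]
Since $b_k=1/(1+\gamma\bar z)$, we obtain
\begin{equation}\label{Eq:old}
p_i\ =\ \frac{z_i\,e^{-A_i}}{1+\gamma\bar z},\qquad\text{where}\quad A_i=\int_{z_i}^{\bar z}c(z)\,dz .
\end{equation}

\smallskip\noindent\emph{Step 2: a random grid.}
By Lemma~\ref{L:delay} there is $a>1$ with $Y_m(a)=\bar z$. Let $U$ be uniform on $(0,1)$, and put
\[
g_j=y(j-1+U)\quad(j=1,\dots,m),\qquad g_0=0,\qquad G=\{g_1,\dots,g_m\}.
\]
Then $1\le g_1<\dots<g_m<\bar z$. Any $z\in[1,\bar z]$ equals $y(u)$ for a unique $u\in[1/a,m]$. Moreover, $\rd z$ is the value of $y$ at the last point of $U+\mathbb Z$ not exceeding $u$. That point is uniform on $(u-1,u)$, so \eqref{Eq:y} yields
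\begin{equation}\label{Eq:equalize}
\E\,\rd z\ =\ z/a\qquad\text{for all }z\in[1,\bar z].
\end{equation}

Consider the random measure with mass $g_j-g_{j-1}$ at each $g_j$. It gives the interval $(z,z']$ the mass $\rd{z'}-\rd z$. By \eqref{Eq:equalize}, its expectation on $(1,\bar z]$ is $1/a$ times Lebesgue measure. Consequently,
\begin{equation}\label{Eq:Ahat}
\hat A_i:=\sum_{j\,\colon g_j>z_i}(g_j-g_{j-1})\,c(g_j)\qquad\text{satisfies}\qquad\E\,\hat A_i=A_i/a .
\end{equation}

\smallskip\noindent\emph{Step 3: the rounded schedule.}
Let $\hat\ell$ have prices $\hat t_j=\psi^{-1}(g_j)$ and thresholds $\hat r_1=\hat t_1$ and $\hat r_j=r(\hat t_j)$ for $j\ge2$. This is a schedule with prices in $[L,K]$. Its top weight is $\hat b_m=1/(1+\gamma g_m)$. For $j\ge2$ with $g_j>z_1$,
\begin{equation}\label{Eq:ratio}
\frac{\hat b_j}{\hat b_{j-1}}\ =\ \frac{1-\xi(g_j)g_{j-1}}{1-\xi(g_j)g_j}\ =\ 1+(g_j-g_{j-1})c(g_j)\ \le\ e^{(g_j-g_{j-1})c(g_j)} .
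\end{equation}
Take a type whose last step reached in $\ell$ is $i\ge1$. She reaches every step of $\hat\ell$ whose price is at most $t_i$, because its threshold is at most $r_i$. Multiplying the inequalities \eqref{Eq:ratio} gives
\[
(1+\gamma g_m)\,\pi_{\hat\ell}(v,w)\ \ge\ \rd{z_i}\,e^{-\hat A_i},
\]
which also holds trivially when $\rd{z_i}=0$. Using $e^\sigma\ge1+\sigma$, and then $\rd{z_i}\le z_i$ and $\hat A_i\ge0$,
\[
\rd{z_i}\,e^{-\hat A_i}\ \ge\ e^{-A_i}\rd{z_i}\,(1+A_i-\hat A_i)\ \ge\ e^{-A_i}\big[\rd{z_i}(1+A_i)-z_i\hat A_i\big].
\]
By \eqref{Eq:equalize} and \eqref{Eq:Ahat}, the last bracket has expectation exactly $z_i/a$. With \eqref{Eq:old}, this gives
\[
\E\big[(1+\gamma g_m)\,\pi_{\hat\ell}(v,w)\big]\ \ge\ \frac{1+\gamma\bar z}{a}\;p_i .
\]

\smallskip\noindent\emph{Step 4: reweighting.}
Since $g_m=\rd{\bar z}$, we have $\E[1+\gamma g_m]=1+\gamma\bar z/a$. Draw $U$ with density $(1+\gamma g_m)/(1+\gamma\bar z/a)$ instead of uniformly. The expectation of $\pi_{\hat\ell}(v,w)$ is then at least
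\[
\frac{1+\gamma\bar z}{a+\gamma\bar z}\;p_i\ \ge\ \Gamma_m\,\pi_\ell(v,w),
\]
because $\bar z=Y_m(a)\le\rho$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:good}]
We verify the hypothesis of Lemma~\ref{L:finite}. Take a finitely supported buyer in $\sB(L,K,H)$ and $\mu\in\cM$ with positive revenue. Let $\ell$ be given by Proposition~\ref{P:schedules}(ii). Its prices are at most $K$ and its thresholds are at most $H$.

If $t_1<L$, let $i$ be the last step with $t_i\le L$, and replace steps $1,\dots,i$ by the single step $(L,L)$. Later lotteries do not change. The new step is reached by every type in the support, and by \eqref{Eq:indiff} its winning probability is at least $q_i>0$. So $\Pi$ does not decrease.

Lemma~\ref{L:round} now applies. Averaging over types, some realization of $\hat\ell$ satisfies $\Pi(\hat\ell;V,W)\ge\Gamma_mR(\mu;V,W)$.
\end{proof}

\subsection{Worst-Case Buyers for Simple Mechanisms}\label{SS:bad}

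\begin{proposition}\label{P:bad}
Let $H<\infty$, and let $a\ge1$ satisfy $\bar z:=Y_m(a)\le\rho$. There is a buyer with $V\equiv H$ and $W\in[L,K]$ for whom
\[
\frac{\Rev(V,W|\cS_m)}{\Rev(V,W)}\ \le\ \frac{1+\gamma\bar z}{a+\gamma\bar z}.
\]
\end{proposition}

The case $a=1$ is trivial, so let $a>1$. We first find a distribution on which no grid beats the random grid above.

\begin{lemma}\label{L:hard}
There is a random variable $Z_0\in[1,\bar z]$ such that $\E\rd{Z_0}\le\E[Z_0]/a$ for every $G\subset(0,\bar z]$ with at most $m$ elements.
\end{lemma}

\begin{proof}
Let $Z_0=y(X)$, where $X\in[1/a,m]$ has the distribution
\[
\Prob\{X\ge u\}\ =\ \frac{h(m-u)}{h(m-1/a)},\qquad u\ge1/a .
\]
By Lemma~\ref{L:delay}(i), this distribution consists of an atom at $m$ and a density $f$ on $(1/a,m)$ that satisfies, almost everywhere,
\begin{equation}\label{Eq:density}
f(u)\ =\ a\,\Prob\{u\le X<u+1\}.
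\end{equation}
For $u\in[0,m]$ put
\[
\Phi(u)\ =\ \E\Big[\big(y(u)-y(X-1)\big)^+\,\mathbf 1\{X\ge u\}\Big].
\]

We claim that $\Phi$ is constant. On $[0,1/a]$ this holds because $y(u)=1$ and $X\ge u$. On $[1/a,m]$ the function $\Phi$ is Lipschitz, since $y$ is Lipschitz there and $f$ is bounded. For $u>1/a$, we have $y(X-1)<y(u)$ exactly when $X<u+1$. Hence, almost everywhere on $(1/a,m)$,
\[
\Phi'(u)\ =\ y'(u)\,\Prob\{u\le X<u+1\}-\big(y(u)-y(u-1)\big)f(u).
\]
This is zero by Lemma~\ref{L:delay}(i) and \eqref{Eq:density}, which proves the claim.

Call the constant $\Phi_0$. Recall that $y$ is nondecreasing and vanishes on $(-\infty,0)$. Fubini's theorem and \eqref{Eq:y} give
\[
m\,\Phi_0\ =\ \int_0^m\Phi(u)\,du\ =\ \E\int_{X-1}^X\big(y(u)-y(X-1)\big)\,du\ =\ \frac{\E[Z_0]}a-\E[y(X-1)] .
\]

Now fix $G$. Raising its elements below $1$ to $1$ cannot decrease $\rd{Z_0}$, so assume $G\subset[1,\bar z]$. Write each $g\in G$ as $y(u_g)$ with $u_g\in[1/a,m]$. Then
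\[
\rd{Z_0}\ \le\ y(X-1)+\sum_{g\in G}\big(g-y(X-1)\big)^+\,\mathbf 1\{X\ge u_g\}.
\]
The right-hand side has expectation at most $\E[y(X-1)]+m\Phi_0=\E[Z_0]/a$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:bad}]
Put $C=\E[Z_0]/a$ and $N=1+\gamma C$. Let $Z$ be distributed as $Z_0$ with probability $1/N$, and equal to $\bar z$ otherwise. For every nonempty $G\subset(0,\bar z]$ with at most $m$ elements,
\begin{equation}\label{Eq:Z}
\E[Z]=\frac CN\,(a+\gamma\bar z)\qquad\text{and}\qquad\E\rd Z\le\frac CN\,(1+\gamma\max G).
\end{equation}
Let $V\equiv H$ and $W=\psi^{-1}(Z)$. Then $L\le W\le\bar t$, where $\bar t=\psi^{-1}(\bar z)$ satisfies $\bar t\le K$ and $\bar t<H$.

We first bound the optimal revenue from below. Offer every price $t\in[L,\bar t\,]$ with winning probability $(H-\bar t)/(H-t)$. The resulting utility $(H-\bar t)(v-t)/(H-t)$ is decreasing in $t$ if $v<H$, and nondecreasing if $v\ge H$. Assign $(0,0)$ to types with $\min(v,w)<L$. Assign to every other type the price $L$ if $v<H$, and the price $\min(w,\bar t)$ if $v\ge H$. This mechanism is in $\cM$. All its nontrivial lotteries have weight $1/(1+\gamma\bar z)$, so
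\[
\Rev(V,W)\ \ge\ \frac{\E[Z]}{1+\gamma\bar z}\ =\ \frac CN\cdot\frac{a+\gamma\bar z}{1+\gamma\bar z}.
\]

Now take $\nu\in\cS_m$ with positive revenue. Consider the lotteries with positive payment that it assigns to types $(H,w)$ with $w\in[L,\bar t\,]$. Their levels form a nonempty set $G\subset(0,\bar z]$ with at most $m$ elements. By \eqref{Eq:coord}, a lottery of level $\max G$ has weight at most $1/(1+\gamma\max G)$. A type who receives it can afford all the lotteries under consideration, and her utility from each is $H$ times its weight. By \eqref{Eq:IC}, all these weights are therefore at most $1/(1+\gamma\max G)$. Then \eqref{Eq:BF} and \eqref{Eq:Z} give
\[
R(\nu;V,W)\ \le\ \frac{\E\rd Z}{1+\gamma\max G}\ \le\ \frac CN .
\]
Dividing the two bounds proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
For $H<\infty$, combine Proposition~\ref{P:good} with Proposition~\ref{P:bad} at a minimizing $a$. When $K=H$, the resulting buyer belongs to $\sB_b\subseteq\sB(L,H,H)$, which gives \eqref{Eq:square}.

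For $H=\infty$ we have $\Gamma_m=1/a^*$, where $a^*$ is the largest solution of $Y_m(a)=K/L$. Proposition~\ref{P:good} gives the lower bound. For every finite $H'>K$, the parameter $a^*$ is admissible for $(L,K,H')$, because the corresponding $\rho$ is at least $K/L$. Also, $\sB(L,K,H')\subseteq\sB(L,K,\infty)$. Apply Proposition~\ref{P:bad} and let $H'\to\infty$, so that the corresponding $\gamma$ tends to $0$.
\end{proof}

\begin{remark}
A constant valuation is independent of the budget. Assuming independence therefore improves none of the guarantees in Theorem~\ref{T:main}.
\end{remark}

\subsection{The Required Menu Size}\label{SS:size}

Write $\phi(\delta)=(1-e^{-\delta})/\delta$, a decreasing bijection from $(0,\infty)$ onto $(0,1)$.

\begin{proposition}\label{P:size}
\emph{(i)} Let $0<L<H<\infty$, and define $\Lambda$ by \eqref{Eq:Lambda}. For all $m\ge1$,
\[
\frac m{m+\Lambda}\ \le\ \GFOR(\cS_m;\sB_b)\ \le\ \frac{2m}{2m+\Lambda},
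\]
with equality on the left when $m=1$. For $m\ge2$, also $\GFOR(\cS_m;\sB_b)\ge1-\Lambda/(2m-3)$. Consequently \eqref{Eq:size} holds.

\emph{(ii)} Let $0<L<K<\infty$ and $m\ge2$. Then
\[
\phi\Big(\frac{\ln(K/L)}{m-1}\Big)\ \le\ \GFOR\big(\cS_m;\sB(L,K,\infty)\big)\ \le\ \phi\Big(\frac{\ln(K/L)}{m}\Big).
\]
\end{proposition}

\begin{proof}
(i) Equation~\eqref{Eq:Lambda} says that $\gamma\Lambda=e^{-\Lambda-1}$. Thus $\Lambda(1+\gamma e^u)=\Lambda+e^{u-\Lambda-1}\ge u$, with equality at $u=\Lambda+1$. That is,
\begin{equation}\label{Eq:Lambert}
\max_{u\ge0}\ \frac u{1+\gamma e^u}\ =\ \Lambda .
\end{equation}
By Theorem~\ref{T:main}, the guaranteed fraction is $\Gamma_m=\Gamma_m(L,H,H)$, and
\[
\frac1{\Gamma_m}-1\ =\ \max_{a\ge1}\ \frac{a-1}{1+\gamma Y_m(a)} .
\]
We have $Y_m(a)\ge e^{m(a-1)}$, with equality for $m=1$. By \eqref{Eq:Lambert}, the maximum is at most $\Lambda/m$, with equality for $m=1$.

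Next write $a=1/\phi(\delta)=\frac\delta2+\frac\delta2\coth\frac\delta2\ge1+\frac\delta2$. Since $Y_m(a)\le e^{m\delta}$, the maximum is at least $\Lambda/(2m)$.

Finally, Jensen's inequality gives $1/a=\int_0^1e^{-\delta u}du\ge e^{-\delta/2}\ge1-\delta/2$. Together with $Y_m(a)\ge e^{(m-1)\delta}$, this yields, for $m\ge2$,
\[
1-\Gamma_m\ =\ \max_{a\ge1}\frac{1-1/a}{1+\gamma Y_m(a)/a}\ \le\ \max_{\delta\ge0}\frac{\delta/2}{1+\gamma e^{(m-3/2)\delta}}\ =\ \frac\Lambda{2m-3}.
\]
Solving $\Lambda/(2m+\Lambda)\le\epsilon$ and $\Lambda/(2m-3)\le\epsilon$ for $m$ gives the two sides of \eqref{Eq:size}.

(ii) The guaranteed fraction is $1/a^*$, where $Y_m(a^*)=K/L$. Write it as $\phi(\delta)$. Lemma~\ref{L:delay}(iii) gives $(m-1)\delta\le\ln(K/L)\le m\delta$.
\end{proof}

\begin{remark}
For $L=1$ and $H=4$, the example discussed in \cite{CM}, the bound \eqref{Eq:CM} calls for $16$ lotteries to guarantee one half of the optimal revenue and $64$ to guarantee four fifths. Here $\Lambda<0.61$. One lottery therefore guarantees more than $62\%$, and three guarantee more than $83\%$.
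\end{remark}

\subsection{Valuations Close to Zero}\label{SS:low}

On the unit square, no fixed menu size guarantees a positive fraction \cite[Proposition 4]{CM}. The next result shows that small budgets are responsible. Small valuations cost at most two lotteries.

\begin{proposition}\label{P:low}
If $V\le H$, $W\ge L$ and $\min(V,W)\le K$ almost surely, then
\[
\Rev(V,W|\cS_{m+2})\ \ge\ \Gamma_m(L,K,H)\,\Rev(V,W).
\]
With $H=\infty$, this covers every buyer whose budget lies in $[L,K]$.
\end{proposition}

\begin{proof}
By Lemma~\ref{L:finite} and Proposition~\ref{P:schedules}(ii), consider a finitely supported buyer and a schedule $\ell$ with $q_1>0$, prices at most $K$ and thresholds at most $H$. We must keep the fraction $\Gamma_m$ of $\Pi(\ell;V,W)$ with at most $m+2$ steps and prices at most $K$. If $t_1\ge L$, Lemma~\ref{L:round} does this. So let $t_1<L$. If $t_k>L$ and $L$ is not a price, insert the step $(L,r(L))$. The other lotteries are unchanged and $\Pi$ does not decrease.

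We first compress the steps at which budgets do not matter, in the spirit of the two-lottery theorem of \cite{CMM}. Let $i$ be the last step with $t_i\le L$. By \eqref{Eq:slope} and \eqref{Eq:Pi}, steps $1,\dots,i$ contribute $\sum_{j\le i}d_jr_j\Prob\{V\ge r_j\}$, where $d_j=q_j-q_{j-1}$. Maximize this linear function over $d\ge0$ subject to
\[
\sum_{j\le i}d_j=q_i\qquad\text{and}\qquad\sum_{j\le i}d_jr_j=q_it_i .
\]
An optimal vertex uses either one threshold, equal to $t_i$, or two thresholds $r'<t_i<r''$. Replace steps $1,\dots,i$ by $(t_i,t_i)$ in the first case, and by $(r',r')$ and $(t_i,r'')$ in the second. The new steps contribute the optimal value, and later steps contribute as before.

If no price exceeds $L$, at most two steps remain and we are done. If the lowest price is now $L$, apply Lemma~\ref{L:round}. In the remaining case the new schedule, still called $\ell$, has $t_1<t_2=L<t_3$.

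Apply the construction of Lemma~\ref{L:round} to the schedule $(L,L),(t_3,r_3),\dots,(t_k,r_k)$. Add $t_1$ and $L$ to the set of rounded prices, and give each price $t$ the threshold $r(t)$ determined by $\ell$. The result has at most $m+2$ steps, and the lotteries at the rounded prices are unchanged. A type whose last step in $\ell$ is $i\ge2$ still reaches all steps with price at most $t_i$, so the bound of Lemma~\ref{L:round} holds for her.

It remains to treat types who reach only step $1$. Let $A$ and $\hat A$ be the quantities in \eqref{Eq:old} and \eqref{Eq:Ahat} at the level $\psi(L)=1$. The argument for \eqref{Eq:ratio}, together with $g_1-1\le g_1-g_0$, shows that the new weight at price $L$ is at least $e^{-\hat A}/(1+\gamma g_m)$. By Jensen's inequality, its expectation under the law of Step 4 is at least
\[
\frac{e^{-A/a}}{1+\gamma\bar z/a}\ \ge\ \frac{e^{-A}}{1+\gamma\bar z},
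\]
which is its value in $\ell$. The ratio of the weights at prices $t_1$ and $L$ is the same as in $\ell$. So the expected payment at step $1$ is at least $p_1$. Averaging over types completes the proof.
\end{proof}

\subsection{Computing the Best Menu}\label{SS:comp}

\begin{proposition}\label{P:comp}
Let a buyer be given by a list of $n$ types and their probabilities, all rational, and let $1\le m\le n$. A revenue-maximizing menu in $\cS_m$ can be found with $O(mn^3)$ arithmetic operations, and in time polynomial in the input length. For $m=n$ it is optimal in $\cM$.
\end{proposition}

\begin{proof}
Assume that some type has $\min(v,w)>0$, since otherwise all revenues are zero. Let $D$ be the set of positive valuations and budgets in the support, so $|D|\le2n$. By Proposition~\ref{P:schedules}, it suffices to maximize $\Pi$ over schedules with at most $m$ steps and $r_2,\dots,r_k\in D$. The same proposition shows that $n$ steps suffice for optimality in $\cM$.

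Write $S_j=\Prob\{V\ge r_j,W\ge t_j\}$. Let $F_j$ be the value of $\Pi$ for the schedule formed by the first $j$ steps alone. By \eqref{Eq:indiff}--\eqref{Eq:Pi},
\begin{equation}\label{Eq:DP}
F_1=t_1S_1,\qquad F_j=\frac{(r_j-t_j)F_{j-1}+(t_j-t_{j-1})\,r_jS_j}{r_j-t_{j-1}} .
\end{equation}

\smallskip\noindent\emph{Step 1: prices may be taken in $D$.}
Start from a schedule with $\Pi>0$. Delete the steps reached with probability zero, which can only scale up the remaining lotteries. Let $j$ be the last step with $t_j\notin D$, and let $d$ be the least element of $D$ above $t_j$. It exists because $S_j>0$. We have $d\le t_{j+1}$ if $j<k$, and $d\le r_j$ if $j\ge2$. If $j<k$ and $r_{j+1}=t_{j+1}$, then $q_j=0$, and we delete steps $1,\dots,j$ at no loss.

Otherwise, hold $S_1,\dots,S_k$ fixed and regard $F_k$ as a function of $t=t_j\in[t_{j-1},d]$, letting $r_1$ follow $t_1$ if $j=1$. By \eqref{Eq:DP}, $F_j$ is affine in $t$. If $j<k$, then $F_{j+1}$ is an affine function divided by $r_{j+1}-t>0$, and $F_k$ is affine in $F_{j+1}$. So $F_k$ is monotone in $t$, and we move $t_j$ to the better endpoint. The true probability of reaching step $j$ remains at least $S_j$, by the choice of $d$.

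If two prices now coincide, so do their lotteries, and we delete the later step. If $t_1$ has become zero, then $k\ge2$ and $F_2=t_2S_2$. We then delete step $1$ and lower $r_2$ to $t_2$, again at no loss. In every case the number of prices outside $D$ falls and the number of steps does not rise. Repeating the procedure proves the claim.

\smallskip\noindent\emph{Step 2: dynamic programming.}
For $j\le m$ and $t\le r$ in $D$, let $F(j,t,r)$ be the best value of a schedule with $j$ steps, all data in $D$, and last step $(t,r)$. Discard the entry if there is no such schedule. The coefficient of $F_{j-1}$ in \eqref{Eq:DP} is nonnegative. So $F(j,t,r)$ is obtained by maximizing \eqref{Eq:DP} over the previous price $t'<t$, with $\max_{r'\le r}F(j-1,t',r')$ in place of $F_{j-1}$.

With these running maxima stored, each of the $O(mn^2)$ entries costs $O(n)$ operations. Every entry is the value of a schedule with data in $D$, and so has polynomial bit length. Backtracking from the largest entry yields an optimal schedule.
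\end{proof}

\section{Final Remarks}

For one buyer and one object under ex-post constraints, Theorem~\ref{T:main} determines the worst-case tradeoff between menu size and revenue on every square $[L,H]^2$ with $0<L<H<\infty$. The worst case already occurs when only the budget is private, so a private and correlated valuation adds nothing to it.

Some questions remain. When valuations may fall below the smallest budget, we do not claim that both extra lotteries in Proposition~\ref{P:low} are needed. Our arguments also rely on ordering lotteries by a single price, and they do not address several buyers or several objects.

\appendix
\section{The Delay Equation}\label{A:delay}

This appendix proves Lemma~\ref{L:delay}.

\begin{proof}
The function $h$ is continuous on $[0,\infty)$. Differentiating term by term gives $h'(u)=a(h(u)-h(u-1))$ at positive non-integer $u$. Since $h(0)=1$, integration yields
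\begin{equation}\label{Eq:h}
h(u)-a\int_{u-1}^uh(\sigma)\,d\sigma\ =\ \mathbf 1\{u\ge0\}\qquad\text{for all }u\in\R .
\end{equation}
Define
\[
y(u)\ =\ h(u)-a\int_0^{1/a}h(u-\sigma)\,d\sigma .
\]
This function vanishes for $u<0$ and is continuous on $[0,\infty)$. It equals $1$ on $[0,1/a]$, because $h(u)=e^{au}$ on $[0,1]$. By \eqref{Eq:h} and linearity, $y(u)-a\int_{u-1}^uy=(1-au)^+$ for $u\ge0$, which gives \eqref{Eq:y}. The difference $f$ of two solutions satisfies $|f(u)|\le a\int_0^u|f|$, so uniqueness follows from Gronwall's inequality.

\smallskip
(i) The differential equations and the local Lipschitz property follow from \eqref{Eq:y} and \eqref{Eq:h}. We have $y(u)=e^{au-1}$ on $[1/a,1]$ and $h(u)=e^{au}$ on $[0,1]$. Let $f$ be either function. Then $f(u)-f(u-1)$ is continuous on $[1,\infty)$ and positive at $u=1$. Suppose it had a first zero $u_0$. Then $f$ would be nondecreasing on $[0,u_0]$ and strictly increasing on $[1,u_0]$, so that $f(u_0)>f(u_0-1)$, a contradiction. Hence $f'>0$ on $(1,\infty)$.

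\smallskip
(ii) For $j\ge1$, subtracting \eqref{Eq:h} at $j-1/a$ from \eqref{Eq:h} at $j$ gives
\[
h(j)-h(j-1/a)\ =\ a\int_{j-1/a}^jh\ -\ a\int_{j-1-1/a}^{j-1}h .
\]
By the definition of $y$, this says that $y(j)-y(j-1)=h(j-1/a)-h(j-1)$. Summing over $j$ proves \eqref{Eq:Y}. It follows that $Y_m(1)=1$. Continuity of $Y_m$ follows from the joint continuity of $h_a(u)$ for $a\ge1$ and $u\ge0$.

\smallskip
(iii) We may assume $a>1$. For $u\ge1$, monotonicity and \eqref{Eq:y} give $y(u)\ge a\,y(u-1)$. Thus $y'\ge(a-1)y$ on $(1,\infty)$. Since $y(1)=e^{a-1}$, we get $y(m)\ge e^{m(a-1)}$.

Now let $a=\delta/(1-e^{-\delta})$, so that $e^{\delta u}=a\int_{u-1}^ue^{\delta\sigma}d\sigma$. Also $a-\delta=\delta/(e^\delta-1)\le1$. On $[0,1]$ we therefore have
\[
e^{\delta(u-1)}\ \le\ y(u)\ \le\ e^{(a-1)u}\ \le\ e^{\delta u}.
\]
Let $f(u)$ be either $y(u)-e^{\delta(u-1)}$ or $e^{\delta u}-y(u)$. Then $f\ge0$ on $[0,1]$, and $f(u)=a\int_{u-1}^uf$ for $u\ge1$. Its negative part satisfies $f^-(u)\le a\int_1^uf^-$ for $u\ge1$, and so vanishes by Gronwall's inequality. Taking $u=m$ finishes the proof.
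\end{proof}

\end{document}
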